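# On the Sharp Limits of Equivariant Quasimetric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Travel times, plan costs and directed graph distances obey the triangle inequality, but a generic learner trained on them need not. Wang and Isola (2022) showed that, on some $n$-point quasimetric spaces, every deterministic orthogonally equivariant algorithm either fits its data arbitrarily badly or violates this inequality arbitrarily badly. Their failure probability is $1/2-o(1)$, given $\omega(n^{3/2})$ training pairs and $\omega(n^{5/3})$ held-out pairs. We raise the probability to $1-o(1)$ and lower the training size to $\omega(n^{1/2})$, which is optimal. Our theorem allows randomized algorithms and needs only equivariance to coordinate permutations, so it covers finite-width networks trained with SGD or Adam. For one-hot features we determine both thresholds: $n^{3/4}$ training pairs and $n^{5/3}$ held-out pairs.

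## 1 Introduction

The simplest way to learn an asymmetric distance is to concatenate two feature vectors and regress on the result. The learner is then never told that the destination of one pair can be the origin of another. Yet this is exactly the relation on which the triangle inequality rests.

Wang and Isola [9, Theorem 4.6] turned this observation into an impossibility theorem. Their argument matches training sets in pairs, so it cannot give a failure probability above one half. It also needs far more than linearly many training pairs. They leave smaller training sets, and other families of transforms, as future work.

We ask: *for which training set sizes does symmetry alone force failure?* Our contributions are as follows.

- We prove failure with probability $1-o(1)$, for a larger class of algorithms and down to $\omega(\sqrt n)$ training pairs (Theorem 4.1).
- We give equivariant algorithms that succeed beyond the thresholds marked "tight" below (Theorem 4.2).

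| | Theorem 4.6 of [9] | Here, one-hot features | Here, general features |
|---|---|---|---|
| Failure probability | $1/2-o(1)$ | $1-o(1)$ | $1-o(1)$ |
| Training pairs | $\omega(n^{3/2})$ | $\omega(n^{3/4})$, tight | $\omega(n^{1/2})$, tight |
| Held-out pairs | $\omega(n^{5/3})$ | $\omega(n^{5/3})$, tight | $\omega(n^{5/3})$ |
| Equivariance needed | orthogonal | permutation, in law | permutation, in law |

## 2 Preliminaries on Quasimetrics and Equivariant Algorithms

We use the model of [9]. A **quasimetric** on $\mathcal X$ is a function $d\colon\mathcal X^2\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies the triangle inequality. Here $\mathcal X\subset\mathbb R^D$ has $n$ points. It is *one-hot* if it is the standard basis of $\mathbb R^n$.

The **training set** $S$ is a uniformly random $m$-element subset of $\mathcal X^2\subset\mathbb R^{2D}$, labelled by $d$. Put $p=m/n^2$ and $q=1-p$. We view $(x,y)$ as the matrix entry in *row* $x$ and *column* $y$. "W.h.p." means with probability $1-o(1)$.

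**Definition 2.1 (Success and Failure [9]).** The distortion and violation of a predictor $\hat d$ are
$$\mathrm{dis}_S(\hat d)=\max\frac{\hat d(x,y)}{d(x,y)}\cdot\max\frac{d(x,y)}{\hat d(x,y)},\qquad \mathrm{vio}(\hat d)=\max_{x,y,z\in\mathcal X}\frac{\hat d(x,z)}{\hat d(x,y)+\hat d(y,z)}.$$
The first two maxima range over the off-diagonal pairs of $S$, and distortion is infinite if $\hat d$ vanishes on such a pair. In the violation, $0/0=1$. The predictor *succeeds at level $f$* if it is non-negative on $\mathcal X^2$ and both quantities are below $f$. Otherwise it *fails*.

**Definition 2.2 (Equivariant Algorithms [6, 9]).** A possibly randomized algorithm is equivariant to $T$ if $\mathsf{Alg}(T\mathcal D)\circ T$ and $\mathsf{Alg}(\mathcal D)$ have the same law for every labelled set $\mathcal D$. It is **OrEq** if this holds for all orthogonal $T$, and **PermEq** if it holds for all coordinate permutations $T$.

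Every OrEq algorithm is PermEq. So are fully connected networks of any width with i.i.d. first-layer initialization, trained with SGD, AdaGrad or Adam [6].

Besides standard concentration inequalities, the proofs use one external result.

**Fact 2.3 (Frankl [3]; see also [4]).** If any three members, not necessarily distinct, of a family of subsets of $[r]$ share at least $j$ elements, then the family has at most $\varphi^j2^r$ members, where $\varphi=(\sqrt5-1)/2$.

## 3 A Toy Example

Fix $f\ge1$ and $K=3f^3$. Take seven points in four *parts*: $\{a,x,y\}$, $\{u,z\}$, $\{i\}$ and $\{j\}$. Write $vw$ for $(v,w)$. The pairs $ax,xy,ay,uz$ are *short*, with distance $1$. All other off-diagonal pairs are *long*, with distance $K$.

The **switch** $g(v,w)=(\rho v,\kappa w)$ permutes rows and columns as follows. On one-hot features it is a coordinate permutation.

| $v$ | $a$ | $x$ | $y$ | $u$ | $z$ | $i$ | $j$ |
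|---|---|---|---|---|---|---|---|
| $\rho v$ | $u$ | $a$ | $i$ | $x$ | $y$ | $z$ | $j$ |
| $\kappa v$ | $u$ | $z$ | $x$ | $j$ | $y$ | $i$ | $a$ |

Let $\Delta=\{e:d(ge)\ne d(e)\}$, and let $R$ be the set of four *required* pairs below. Each pair is listed under a part containing one of its points.

| | $\{a,x,y\}$ | $\{u,z\}$ | $\{i\}$ | $\{j\}$ |
|---|---|---|---|---|
| $\Delta$ | $xx,yy,ay$ | $uu,xz,uy$ | $ii,ix,yi$ | $jj,xj,ju$ |
| $g\Delta$ | $aa,xx,ay$ | $zz,az,ux$ | $ii,ix,zi$ | $jj,xj,ja$ |
| $R$ | $ax,xy$ | $uz,az$ | | |
| $gR$ | $ax,xy$ | $uz,uy$ | | |

Suppose $S$ contains $R$ and avoids $\Delta$. Then $g$ preserves every training label, so an equivariant algorithm that outputs $h$ on $S$ outputs $h\circ g^{-1}$ on $gS$.

These two predictors cannot both succeed. Suppose they do, and let $\sigma$ be the maximum of $h$ on $ax,xy,uz$. The switch sends $ay,uz,az$ to the triangle $ux,xy,uy$. Hence
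$$h(ay)\le2f\sigma,\qquad h(az)\le f\big(h(ay)+h(uz)\big)\le3f^2\sigma,\qquad \mathrm{dis}_S(h)\ge\frac{\sigma K}{h(az)}\ge f,\tag{1}$$
a contradiction.

## 4 Theoretical Analysis of Equivariant Algorithms

**Overview.** We state the negative result first and the matching algorithms second. Full proofs are in the appendix.

### 4.1 Failure with High Probability

The contradiction (1) is local. With $k$ disjoint switches, at most one of $2^k$ equally likely training sets leads to success. Replacing points by blocks makes this work down to $n^{3/4}$ samples.

Below that size, a learner can succeed by checking which pairs share a row or a column. We defeat this with features on which it cannot tell which coordinates belong to the first argument.

**Theorem 4.1 (Failure of PermEq Algorithms).** Let $f_n\ge1$ be arbitrary, and suppose $1-m/n^2=\omega(n^{-1/3})$.

1. If $m=\omega(n^{1/2})$, there are $n$-point quasimetric spaces $(\mathcal X_n,d_n)$ with $\mathcal X_n\subset\mathbb R^n$ on which every PermEq algorithm fails at level $f_n$ with probability $1-o(1)$.
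2. If $m=\omega(n^{3/4})$, the spaces can be taken one-hot and independent of $m$, with nonzero distances in $\{1,3f_n^3\}$. If moreover $m/n^2$ is bounded away from $0$ and $1$, the failure probability is $1-e^{-\Omega(n)}$.

The bounds are uniform over algorithms, including those designed for these particular spaces.

### 4.2 Success beyond the Thresholds

**Theorem 4.2 (Matching OrEq Algorithms).** In each case below there is a deterministic OrEq algorithm with the following guarantee. For every quasimetric, w.h.p. its output is non-negative, equals $d$ on $S$, and satisfies all triangle inequalities on $\mathcal X$.

1. The features are arbitrary and $m=o(n^{1/2})$.
2. The features are one-hot and $m=o(n^{3/4})$.
3. The features are one-hot and $1-m/n^2=o(n^{-1/3})$.

These outputs succeed at every level $f>1$. They may be positive on unseen diagonal pairs, which the criterion of [9] permits.

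## 5 Related Work

**Quasimetric learnability.** The closest result is Theorem 4.6 of [9], and we know of no later improvement of it. The idea of transforming one training set into another with incompatible constraints comes from there, as does the use of second moments to find such sets. Our proofs do not rely on that theorem. In its proof as written, the transform changes the label of $(y,z_j)$ for every $j$, while only one of these pairs is required to be held out. Our switch holds out every pair whose label changes.

**Lower bounds from symmetry.** Ng [7], Li, Zhang and Arora [6], and Abbe and Boix-Adserà [1] derive lower bounds from equivariance. Tupper and Shahriari [8] do so for identity rules. Randomly transforming the data, as in Appendix B, is the standard reduction in this area. These works bound prediction error, whereas our learner may output any consistent distance.

**Quasimetric embeddings.** The positive theorem of [9] rests on the $O(t\log^2n)$ distortion bound of Mémoli, Sidiropoulos and Sridhar [5] for treewidth $t$. An and Filtser [2] improved the corresponding flow-cut gap to $O(t\log n)$, and interval embeddings [10] represent all finite quasimetrics exactly. We do not address these representation questions.

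## 6 Implications

The failure identified in [9] is not specific to infinite width, to rotation invariance, or to an unlucky half of the training sets. Nor does it need complicated distances. Each of our hard spaces has the form
$$d(x,y)=\mathbf 1[x\ne y]+(K-1)\mathbf 1[x\not\preceq y]$$
for a preorder $\preceq$. It is thus a mixture of just two quasipartitions, the building blocks of the embeddings in [9].

Two limitations remain. For $m=O(n^{3/4})$, our spaces depend on $m$ and use a very large $K$. Also, we prove that the held-out threshold $n^{5/3}$ is tight only for one-hot features.

# Appendix

Throughout, $n$ is large and $f=f_n$.

## A Proof of Theorem 4.1(2): One-Hot Features

**Proof strategy.** We plant $k$ switches in the training set, which caps the success probability at $2^{-k}$. We then show that planting barely changes the law of $S$.

**1. Construct the space.** A *unit of scale $s$* consists of five blocks $A,X,Y,U,Z$ of $s$ points each. The pairs in $A\times X$, $X\times Y$, $A\times Y$ and $U\times Z$ have distance $1$.

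For each $l\in\{0,\dots,4\}$, take $\lfloor n/(40s_l)\rfloor$ disjoint units of scale $s_l=\lceil n^{l/4}/100\rceil$. They use at most $5n/8$ points. Among the others, fix disjoint sets $I,J$ of size $\lfloor n/8\rfloor$. All unspecified off-diagonal distances are $K=3f^3$. The short relation is transitive, so this is a quasimetric.

The scale $s$ used in the analysis depends on $p$.

- *Dense case: $p>1/\log n$.* Take $s=1$. The hypothesis on $q$ gives $np^2q^3\to\infty$.
- *Sparse case: $p\le1/\log n$.* Take $s=s_l$ for the largest $l\le4$ with $n^{l/4}p\le1/\log n$.

In the sparse case,
$$sp\to0,\qquad n(sp)^2\to\infty,\qquad n^2p(sp)^3\to\infty.\tag{2}$$
Indeed, if $l<4$, then $sp=\Omega(n^{-1/4}/\log n)$ and $np>1/\log n$. If $l=4$, the last two quantities have orders $m^2/n$ and $m^4/n^3$.

**2. Plant $k$ switches.** A *site* consists of a triple $(a,x,y)\in A\times X\times Y$ from one unit of scale $s$, a pair $(u,z)\in U\times Z$ from any unit of that scale, and points $i\in I$, $j\in J$. It is a copy of the toy example. Its switch fixes all other rows and columns.

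Fix a constant $k$, and let $t$ be a tuple of $k$ disjoint sites. For $\epsilon\in\{0,1\}^k$, let $g^\epsilon$ apply the switches selected by $\epsilon$. Let $R_t$ be the union of the sites' sets $R$, and put
$$\Delta_t=\{e:d(g^\epsilon e)\ne d(e)\text{ for some }\epsilon\},\qquad \mathcal A_t^\epsilon=\{S:g^\epsilon R_t\subseteq S,\ g^\epsilon\Delta_t\cap S=\emptyset\}.$$
The sets $R_t$ and $\Delta_t$ are disjoint. Each row and column has $O(s)$ entries different from $K$, so $|\Delta_t|=O(s)$. When $s=1$, every pair with exactly one point in a given site is long, so $\Delta_t$ is the union of the sites' twelve-element sets $\Delta$.

Let $\phi(S)$ be the probability of success given $S$. For $S\in\mathcal A_t^0$, equivariance lets us couple the outputs on the sets $g^\epsilon S$ as $h\circ(g^\epsilon)^{-1}$. Any two values of $\epsilon$ differ at some site, and (1) applies there. Therefore
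$$\sum_\epsilon\phi(g^\epsilon S)\le1\quad\text{for } S\in\mathcal A_t^0,\qquad\text{and so}\qquad\sum_\epsilon\mathbb E[\phi\mid\mathcal A_t^\epsilon]\le1.\tag{3}$$

Choose $t$ uniformly and put $W^\epsilon(S)=\mathbb E_t\big[\mathbf 1[S\in\mathcal A_t^\epsilon]/\Pr(\mathcal A_t^\epsilon)\big]$, which has mean $1$. Step 3 shows that $\mathbb E(W^\epsilon)^2\le1+o(1)$. Hence $\mathbb E|W^\epsilon-1|=o(1)$, and (3) yields
$$2^k\,\mathbb E\phi\le\sum_\epsilon\mathbb E[\phi W^\epsilon]+o(1)\le1+o(1).$$
Since $k$ is arbitrary, $\mathbb E\phi=o(1)$.

**3. Bound the second moment.** The probability that $S$ contains $\alpha$ given pairs and avoids $\beta$ others is $(m)_\alpha(n^2-m)_\beta/(n^2)_{\alpha+\beta}$, in falling factorials. For $\alpha=O(1)$ and $\beta=O(s)$, this is $(1+o(1))p^\alpha q^\beta$ in both cases. Thus
$$\mathbb E(W^\epsilon)^2\le(1+o(1))\,\mathbb E_{t,t'}\big[p^{-\alpha}q^{-\beta}\big],$$
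where $t,t'$ are independent, and $\alpha,\beta$ now count the required and the forbidden pairs shared by $\mathcal A_t^\epsilon$ and $\mathcal A_{t'}^\epsilon$. Independent sites are disjoint w.h.p., so up to a factor $1+o(1)$ we may treat the sites of $t'$ as independent.

*Dense case.* The tuples share exactly $l$ parts with probability $O(n^{-l})$. The table in Section 3 then gives $\alpha\le2l$ and $\beta\le3l$. The expectation is at most
$$1+\sum_{l=1}^{4k}O\big((np^2q^3)^{-l}\big)=1+o(1).$$

*Sparse case.* Here $q^{-\beta}=1+o(1)$. Also $p^{-\alpha}\le\sum_Fp^{-|F|}$, where $F$ ranges over subsets of the shared required pairs. It therefore suffices to show that any nonempty set $Q$ of required pairs of one random site takes prescribed values with probability $o(p^{|Q|})$.

Prescribing $v\ge1$ points of $\{a,x,y\}$, or of $\{u,z\}$, has probability $O(n^{-1}s^{1-v})$, independently for the two parts. Within a part, $e\ge1$ short required pairs cover $e+1$ points. Now apply (2).

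- If $Q$ consists of the long pair and $e\le3$ short pairs, it meets both parts. The probability is $O(n^{-2}s^{-e})=o(p^{e+1})$.
- Otherwise, each part containing $e\in\{1,2\}$ pairs of $Q$ contributes a factor $O(n^{-1}s^{-e})=o(p^e)$.

**4. Obtain the exponential rate.** Fix $\lfloor n/40\rfloor$ disjoint sites of scale $1$. Call a site *active* if $S$ contains $R$ and avoids $\Delta$, or contains $gR$ and avoids $g\Delta$. These options are exclusive because $az\in R\cap g\Delta$. Switching one site does not affect the status of another.

The training sets therefore split into classes of size $2^{N(S)}$, where $N(S)$ counts the active sites. By (3), $\mathbb E\phi\le\mathbb E2^{-N(S)}$.

If pairs are instead sampled independently with probability $p$, the sites are independent, and $|S|=m$ has probability at least $1/(n^2+1)$. Hence
$$\mathbb E\phi\le(n^2+1)(1-p^4q^{12})^{\lfloor n/40\rfloor}.\qquad\blacksquare$$

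## B Proof of Theorem 4.1(1): Product Features

**Proof strategy.** We append $r$ bits to one-hot features. Exchanging some of these bits between the two arguments, as in a partial transpose, gives $2^r$ indistinguishable notions of a triangle. A predictor that succeeds with constant probability must nearly respect a constant fraction of them. Six of these then suffice to force a small prediction on a long training pair.

By Appendix A, we may assume $m\le n^{0.9}$.

**1. Construct the space.** Fix a constant $C\ge1$. Choose $r$ with $Cm\le n/2^{r+1}<2Cm$, and put $N=\lfloor n/2^{r+1}\rfloor$. Then
$$N=\Theta(m),\qquad 2^r=o(m).$$
The *core* consists of the points $(\mathbf e_a,b)$, where $\mathbf e_a$ is a basis vector of $\mathbb R^{2N}$ and $b\in\{0,1\}^r$. Colour half of the indices $a$ red and half blue. Distinct core points of the same colour have distance $1$. All other off-diagonal distances are $K=(2f)^{n^2+1}$.

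Fewer than $n/(Cm)$ points remain. Place them on one further axis, and pad with zeros to dimension $n$. The set $S$ touches these points with probability at most $2/C$.

We show that success has probability $o(1)$ when $S$ is drawn from core pairs. Letting $C$ grow sufficiently slowly then proves the theorem. Since $m=o(n)$, at a cost of $o(1)$ we may draw the $m$ pairs independently and label them $1$ or $K$ by colour agreement alone.

**2. Scramble the data.** Choose permutations $\rho,\kappa$ of $[2N]$ and a set $\theta\subseteq[r]$, uniformly and independently. Let $g$ apply $\rho$ and $\kappa$ to the one-hot indices of the two arguments, and exchange their bits at the positions in $\theta$. This is a coordinate permutation. The learner's output therefore has the law of $h\circ g$, where $h$ is its output on the scrambled data.

Write a scrambled pair as an *entry* $e=(a,c,\beta)$, with row $a\in[2N]$, column $c\in[2N]$ and string $\beta\in\{0,1\}^{2r}$. Undoing the exchange splits $\beta$ into two $r$-bit strings, $\mathrm{src}_\theta(e)$ and $\mathrm{dst}_\theta(e)$. They read complementary halves of $\beta$, and we use the same notation for strings as for entries.

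Rows and columns inherit independent uniform balanced colourings. Given these, the matching $\pi=\rho\kappa^{-1}$ from columns to rows is a uniform colour-preserving bijection. The unlabelled scrambled samples are uniform and independent of $(\rho,\kappa,\theta)$.

Let $e*_\theta e'$ be the entry with the row and source of $e$, and the column and destination of $e'$. A *link* is a pair (column $c$, row $a$). It is *$\theta$-safe* if
$$h(e*_\theta e')\le f\big(h(e)+h(e')\big)\tag{4}$$
for all $e$ in column $c$ and $e'$ in row $a$ with $\mathrm{dst}_\theta(e)=\mathrm{src}_\theta(e')$. Success requires every link $(c,\pi c)$ to be $\theta$-safe.

Write $e\to_\theta e'$ if $\mathrm{dst}_\theta(e)=\mathrm{src}_\theta(e')$ and the link (column of $e$, row of $e'$) is $\theta$-safe.

**3. Success needs few unsafe links.** View the samples as edges between rows and columns. A *zigzag* is a component that is a three-edge path labelled short, long, short.

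Since $N=\Theta(m)$, the expected numbers of zigzags and of isolated short edges of each colour are $\Theta(m)$. One sample changes these counts by $O(1)$. By the bounded differences inequality, w.h.p. each is at least $M=\lfloor\gamma m\rfloor$, for a constant $\gamma>0$.

Without looking at the bits, select $M$ zigzags from the labelled graph. Also select a uniformly random set of $M$ disjoint *couples*, each consisting of one red and one blue isolated short edge. Let $\mathcal E$ be the set of coupled edges.

Condition on the labelled samples, on $h$, on the unordered couples, and on the colours of all rows and columns not used by $\mathcal E$. Exchanging the colours within a couple preserves the labels, the colour counts and the selection probability. So the red members of the couples are decided by independent fair coins. The set $\theta$ is still uniform and independent.

Call a link *relevant* if its row or its column belongs to an edge of $\mathcal E$. Let $b_\theta$ count the relevant links that are not $\theta$-safe. We claim that, with an absolute constant,
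$$\Pr[\text{success}\mid\theta]=O(N/b_\theta).\tag{5}$$

Assume $b=b_\theta\ge16N$, and let $Y$ count the monochromatic links among these $b$. At most $4M\le4N$ links lie within a couple, and every other relevant link is monochromatic with probability $1/2$. Thus $\mathbb EY\ge3b/8$. Each link shares a coin with at most $16N$ links, so $\mathrm{Var}\,Y\le16Nb$. By Chebyshev's inequality, $\Pr[Y<b/4]=O(N/b)$.

Given the colours, $\pi$ contains a given monochromatic link with probability $1/N$, and two given links with probability at most $1/(N(N-1))$. By Chebyshev's inequality again, $\pi$ avoids all $Y$ links with probability at most $N/Y+1/(N-1)$. As $b\le4N^2$, this proves (5).

**4. Two properties of the bits.** The strings on the selected edges are independent and uniform. Let $\mu$ be the uniform measure on $\{0,1\}^r$. Fix an integer $j\ge1$ and put $\delta=2^{-4j}$. The following two properties hold w.h.p.

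**(P1)** For all $\theta$ and all $V,V'\subseteq\{0,1\}^r$, the fraction of edges of $\mathcal E$ with source in $V$ and destination in $V'$ is within $(2^r/m)^{1/3}=o(1)$ of $\mu(V)\mu(V')$.

This is Hoeffding's inequality with a union bound over $2^{O(2^r)}$ choices.

For the second property, let $\theta_1,\dots,\theta_6$ be *spread*, meaning that at most $2j$ elements of $[r]$ lie in all or in none of them. Abbreviate the subscript $\theta_l$ to $l$. Let $V_1,\dots,V_6\subseteq\{0,1\}^r$ have measure at least $1-\delta/48$.

Write a zigzag as $(a,c_0,\beta_0)$, $(a,z,\beta)$, $(a_0,z,\beta'_0)$, with the long edge in the middle. For $l=1,\dots,6$:

- obtain $\beta_l$ from $\beta_{l-1}$ by overwriting its $\mathrm{dst}_l$ half with that of $\beta$;
- obtain $\beta'_l$ from $\beta'_{l-1}$ by overwriting its $\mathrm{src}_l$ half with that of $\beta$.

The zigzag is *suitable* if $\beta_6=\beta'_6=\beta$ and, for every $l$,
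$$\mathrm{dst}_l(\beta_{l-1}),\ \ \mathrm{src}_l(\beta'_{l-1}),\ \ \mathrm{src}_l(\beta),\ \ \mathrm{dst}_l(\beta)\ \in V_l.$$

**(P2)** For every such choice of $(\theta_l,V_l)_{l\le6}$, at least $\delta M/4$ selected zigzags are suitable.

Indeed, at most $2j$ positions in each of $\beta_0,\beta_0'$ are never overwritten. So $\beta_6=\beta'_6=\beta$ has probability at least $\delta$. Each of the 24 displayed strings is uniform, so a zigzag is suitable with probability at least $\delta/2$. Hoeffding's inequality gives an error probability $e^{-\Omega(m)}$, and there are only $2^{O(2^r)}=e^{o(m)}$ choices.

**5. Six spread sets force failure.** Fix a constant $\tau$. Assume (P1) and (P2), and suppose that spread sets $\theta_1,\dots,\theta_6$ all satisfy $b_{\theta_l}\le\tau N$. We show that $h$ fails.

We may assume that $h$ is positive on the samples. Let $\sigma$ be its maximum on the short samples. Let $\mathcal C$ be the smallest set of entries that contains the short samples, and contains $e*_le'$ whenever $e,e'\in\mathcal C$ and $e\to_le'$. There are at most $n^2$ entries, so (4) gives $h\le(2f)^{n^2}\sigma$ on $\mathcal C$. It suffices to find a long sample in $\mathcal C$, since the distortion is then at least $2f$.

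*A giant component.* Put $\lambda=|\mathcal E|/2^r\to\infty$ and fix $l$. Suppose no arc of the digraph $(\mathcal E,\to_l)$ leaves $W\subseteq\mathcal E$. Let $V$ consist of the strings that are destinations of at least $\sqrt\lambda$ edges of $W$. Then:

- At most $2^r\sqrt\lambda=o(m)$ edges of $W$ have destination outside $V$.
- At most $\tau N/\sqrt\lambda=o(m)$ edges outside $W$ have source in $V$. Each such edge accounts for $\sqrt\lambda$ unsafe links, and these links are distinct because the edges are isolated.

So only $o(m)$ edges have source in $V$ and destination outside $V$. By (P1), $\mu(V)$ is $o(1)$ or $1-o(1)$. By (P1) and the two bounds above, either $W$ or its complement has size $o(m)$.

Apply this to the final segments of a topological order of the strong components. It follows that one component contains all but $o(m)$ edges.

*Entering and leaving the component.* Call a row or column *light* if, for each $l$, it lies in at most $\lambda/2$ relevant links that are not $\theta_l$-safe. All but $O(\tau N/\lambda)=o(m)$ rows and columns are light.

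Let $\mathcal G_l$ consist of the edges of the giant component whose row and column are both light. Let $V_l$ consist of the strings that occur in $\mathcal G_l$ more than $\lambda/2$ times as a source and more than $\lambda/2$ times as a destination. If $B$ is the set of strings failing one given condition of these two, then (P1) gives $\mu(B)\le\mu(B)/2+o(1)$. Thus $\mu(V_l)=1-o(1)$.

Suppose $e\in\mathcal C$ has a light column and $\mathrm{dst}_l(e)\in V_l$. More than $\lambda/2$ edges of $\mathcal G_l$ have the matching source, and at most $\lambda/2$ of the corresponding links are unsafe. So $e\to_le_1$ for some $e_1\in\mathcal G_l$. Multiplying along paths in the component gives
$$e*_le_2\in\mathcal C\quad\text{for all }e_2\in\mathcal G_l.\tag{6}$$
Symmetrically, suppose $e'\in\mathcal C$ has a light row and $\mathrm{src}_l(e')\in V_l$. Then $e_2\to_le'$ for some $e_2\in\mathcal G_l$, and $e_1*_le'\in\mathcal C$ for all $e_1\in\mathcal G_l$. When both suppositions hold,
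$$e*_le'=(e*_le_2)*_le'\in\mathcal C.\tag{7}$$

*Reaching a long sample.* The zigzags are disjoint, so by (P2) some suitable zigzag has $c_0$ and $a_0$ light. Start from $(a,c_0,\beta_0)\in\mathcal C$. For $l=1,\dots,6$, apply (6) with an edge of $\mathcal G_l$ whose destination is $\mathrm{dst}_l(\beta)$. This gives $(a,c_l,\beta_l)\in\mathcal C$ with $c_l$ light.

We end with $(a,c_6,\beta)\in\mathcal C$. Symmetrically, $(a_6,z,\beta)\in\mathcal C$ for some light row $a_6$. By (7), the long sample $(a,z,\beta)$ lies in $\mathcal C$.

**6. Conclude.** Let $\Theta=\{\theta:b_\theta\le\tau N\}$. Suppose $|\Theta|>\varphi^j2^r$. Fact 2.3 gives three members with fewer than $j$ common elements. It also gives three members whose complements have fewer than $j$ common elements. These six sets are spread, so $h$ fails by Step 5.

Otherwise, (5) bounds the conditional success probability by $\varphi^j+O(1/\tau)$. Overall, success has probability at most $\varphi^j+O(1/\tau)+o(1)$. Since $j$ and $\tau$ are arbitrary, this is $o(1)$. $\blacksquare$

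## C Proof of Theorem 4.2: Matching OrEq Algorithms

Let $\Lambda$ be the maximum of $1$ and the training labels. Every predictor below takes values in $[0,\Lambda]$.

### C.1 Few Training Pairs

**Case 1.** Return the label on each training input, and $\Lambda$ elsewhere. This is OrEq. With probability $1-O(m^2/n)$, the $2m$ sampled points are distinct. Then one of $\hat d(x,y)$ and $\hat d(y,z)$ equals $\Lambda$ for every triple.

**Case 2.** Join two training inputs when their inner product is $1$, that is, when they share a row or a column. Call an input *small* if its component has at most two members, and *large* otherwise.

Return the label on each training input. At any other $v$, consider the pairs of small inputs $v_1,v_2$ with
$$\langle v,v_1\rangle=\langle v,v_2\rangle=1,\qquad\langle v_1,v_2\rangle=0.$$
Return the minimum over these pairs of the larger label, or $\Lambda$ if there is no such pair. The rule uses only inner products and equality, so it is OrEq.

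Let $\alpha(x)$ be the least label of a small input in row $x$, and $\beta(y)$ the least in column $y$, with default value $\Lambda$. Then $\hat d(x,y)\le\max(\alpha(x),\beta(y))$, with equality except possibly at large inputs. So the triangle inequality holds whenever neither $(x,y)$ nor $(y,z)$ is large.

Now view $S$ as an undirected multigraph on $\mathcal X$. The expected number of cycles of length at most four and of four-edge trees is $O(m/n+m^4/n^3)=o(1)$. So w.h.p. every component is a tree with at most three edges.

A large input $(x,y)$ then lies in a component formed by three pairs connected through shared rows and columns. No point of this component is used as both a row and a column. Hence row $y$ and column $x$ contain no training pair, and $\hat d(y,\cdot)=\hat d(\cdot,x)=\Lambda$. This gives the remaining triangle inequalities. $\blacksquare$

### C.2 Few Held-Out Pairs

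**Proof strategy.** Zero labels reveal which row goes with which column, except where the diagonal is held out. We list the plausible identifications, discard some that conflict, and take shortest paths. A counting argument shows that no correct identification is discarded.

Let $H=\mathcal X^2\setminus S$ and $U=\{v:(v,v)\in H\}$. Any $l$ given entries all lie in $H$ with probability at most $q^l$, and $nq^3\to0$.

**1. The algorithm.** A *link* is a pair (column $c$, row $r$). It is *true* if $c=r$ as points, and *false* otherwise.

A *walk of order $k$* is a sequence of training entries
$$(r_0,c_1),(r_1,c_2),\dots,(r_k,c_{k+1}).$$
It uses the links $(c_s,r_s)$ for $1\le s\le k$, and its length is the sum of its labels. It is a *conflict* if $(r_0,c_{k+1})$ is a training entry whose label exceeds this length. A conflict is *tight* if
$$(r_i,c_j)\in H\quad\text{whenever } j\ge i+2\text{ and }(i,j)\ne(0,k+1).\tag{8}$$

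Among the conflicts using links from a given set, one of least order is tight. Indeed, an observed entry in (8) either shortcuts the walk, or makes the subwalk it spans a conflict.

A tight conflict has distinct rows and distinct columns. Otherwise, some $(r_i,c_j)$ with $j\ge i+2$ would be an entry of the walk itself, contradicting (8) or the definition of a conflict.

A row or column is *open* if it has no zero label, that is, if its point lies in $U$. A link $(c,r)$ is *certain* if $(r,c)$ is a training entry with label $0$. It is *tentative* if $r$ and $c$ are open, $(r,c)\in H$, and no conflict of order one uses it. Certain links are true, and every true link is certain or tentative.

Consider all tight conflicts whose links are certain or tentative. Each has order at least two. Make the following deletions simultaneously.

- If the conflict uses a certain link, delete all its tentative links.
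- Otherwise, delete its first link unless row $r_0$ is open and column $c_{k+1}$ is not. Also delete its last link unless column $c_{k+1}$ is open and row $r_0$ is not.

Every conflict uses a false link, so each of these conflicts loses a link. No conflict remains among the surviving links.

Let $\hat d(r,c)$ be the least length of a walk from row $r$ to column $c$ using surviving links, capped at $\Lambda$. It equals $d$ on $S$. If all true links survive, concatenating walks proves the triangle inequality.

**2. Make the algorithm OrEq.** The procedure commutes with row permutations, column permutations and transposition.

Given a dataset, seek an orthogonal $T$ mapping its inputs to one-hot pairs whose row–column graph is connected and has minimum degree at least two. Run the procedure there. Predict $\hat d(Tv)$ if $Tv\in\mathcal X^2$, and $0$ otherwise. If no such $T$ exists, predict $0$ everywhere.

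The result does not depend on $T$. The rows and columns are exactly the maximal sets of inputs with pairwise inner product $1$. So two choices of $T$ differ on the inputs by a composition of the three symmetries above. By connectivity, every one-hot pair is an alternating sum of training pairs, so this relation extends to all pairs.

The identity is a valid $T$ w.h.p., since every row and column is more than half observed except with probability $2n2^nq^{n/2}$.

It remains to show that w.h.p. no true link is deleted.

**3. Attach a short list to each false link.** For $c\ne r$, define the bipartite graph
$$V_{c,r}=\{(a,b):a\ne c,\ b\ne r,\ d(a,b)>d(a,c)+d(r,b)\}.$$
Its edges have $a\ne b$ and $a,b\notin\{c,r\}$. If $(c,r)$ is tentative, then $H$ contains $(c,c),(r,r),(r,c)$. For each edge $(a,b)$, it also contains one of $(a,c),(r,b),(a,b)$.

If $V_{c,r}$ has three disjoint edges, the link is thus tentative with probability $O(q^6)$. In that case put $\Phi(c,r)=\emptyset$.

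Otherwise, a maximal matching gives a vertex cover of size at most four. Let the *list* $\Phi(c,r)$ consist of the points in this cover and the neighbours of those cover vertices that have degree at most two. The list has at most 12 points, excludes $c$ and $r$, and does not depend on $S$.

For a cover row $a$ of degree at least three, the probability that the link is tentative and $(a,c)\in S$ is $O(q^6)$. The same holds for a cover column $b$ of degree at least three and the event $(r,b)\in S$. A union bound over links gives (E1) below w.h.p. The other three properties also hold w.h.p., with failure probabilities $O(n^2q^6)$, $nq^3$ and $n^{14}q^{49}$.

- **(E1)** Let $(c,r)$ be tentative and false, and let $(a,b)\in V_{c,r}$. If $(a,c)\in S$, then $b\in\Phi(c,r)$. If $(r,b)\in S$, then $a\in\Phi(c,r)$.
- **(E2)** For all $c\ne r$, the set $(\Phi(c,r)\cup\{c,r\})^2$ contains at most five entries of $H$.
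- **(E3)** For each $c$, fix $w=w(c)\ne c$ minimizing $d(c,w)+d(w,c)$. The entries $(c,c),(w,w),(w,c)$ are not all in $H$.
- **(E4)** $H$ contains no $7\times7$ submatrix. By (8), tight conflicts then have order at most 13.

**4. False links determine a conflict.** Take one of the tight conflicts considered in Step 1. For $i<j$, call $(i,j)$ *high* if $d(r_i,c_j)$ exceeds the length of the subwalk from $r_i$ to $c_j$. Thus $(0,k+1)$ is high, and no $(i,i+1)$ is.

If $(i,j)$ is high, choose $s$ with $i<s<j$ such that $(s-1,j)$ is high and $(s,j)$ is not. Then
$$d(r_{s-1},c_j)>d(r_{s-1},c_s)+d(r_s,c_j).$$
So link $s$ is false, and hence tentative. Since $c_s,r_s\in U$, we have $r_{s-1}\ne c_s$ and $r_s\ne c_{s+1}$. By (E1),
$$c_j\in\Phi(c_s,r_s),\qquad\text{or}\qquad c_j=r_s\text{ with }j\ge s+2.\tag{9}$$
Symmetrically, $r_i$ is in the list of a false link or is the column of one.

This applies to $r_0$ and $c_{k+1}$. It also applies to the point of each true link $t$, because the triangle inequality makes $(0,t)$ or $(t,k+1)$ high.

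Let $F$ be the set of points occurring in the false links, and let $\nu=|F|\ge2$. Every point of the conflict lies in $F$ or in the list of one of its false links. So there are only $O(n^\nu)$ possible sequences of points with a given $\nu$, and this collection does not depend on $S$.

**5. Count held-out entries.** Suppose the conflict has $g\ge1$ true links, at least one of them tentative. An *inner loop* is a coincidence $r_i=c_j$ with $i\ge1$ and $i+2\le j\le k$. Let $\lambda$ count the inner loops. Rows are distinct and columns are distinct, so both links of an inner loop are false. Hence $\nu\le2(k-g)-\lambda$.

The set $H$ contains:

- the $\binom{k+1}2-1$ entries in (8);
- at least $k-g+1$ entries $(r_s,c_s)$ of tentative links;
- the $\nu$ diagonal entries of $F$.

Only the first and third groups can overlap. They share at most $\lambda+2$ entries: the inner loops, one in row $r_0$, and one in column $c_{k+1}$. The number $L$ of distinct entries therefore satisfies
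$$L-3\nu\ \ge\ \frac{(k-2)(k-3)}2+3(g-1)+\lambda-2.$$

W.h.p., none of the following three kinds of conflict occurs.

1. $g\ge2$. Then $L\ge3\nu$, and the expected count is $O((nq^3)^\nu)=o(1)$.
2. The first link is true and $\lambda\ge1$. An inner loop then has $i\ge2$, so $k\ge4$, and again $L\ge3\nu$.
3. A point of $F$ lies in the list of one of the false links. Then there are only $O(n^{\nu-1})$ sequences, while $L\ge3(\nu-1)$.

**6. Exclude the remaining conflicts.** Suppose a true link is deleted. Since kind 1 does not occur, it is the only true link of the responsible conflict, and it comes first or last. By transposition, assume it comes first.

Kinds 2 and 3 do not occur either, so (9) shows that no $(i,j)$ with $j\le k$ is high. Write $a=r_0$, $x=c_1=r_1$, $(c,r)=(c_k,r_k)$ and $b=c_{k+1}$. Since $(1,k)$ is not high,
$$d(a,b)>d(a,x)+d(x,c)+d(r,b).$$

Call $v\ne c$ a *witness* if $d(a,v)+d(v,c)\le d(a,x)+d(x,c)$. For a witness, the triangle inequality gives $d(v,b)>d(v,c)+d(r,b)$, so $(v,b)\in V_{c,r}$. As $(r,b)\in S$, property (E1) gives $v\in\Phi(c,r)$. Moreover, either $(v,c)\in H$, or else $(v,b)\in H$ and $b\in\Phi(c,r)$.

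Thus each witness contributes an off-diagonal held-out entry, in its own row, to the square in (E2). That square also contains the held-out entries $(c,c),(r,r),(r,c),(x,x)$. So $x$ is the only witness.

If $a\ne c$, then $a$ would be a second witness. Hence $a=c$. Then $w(c)$ is a witness, so $x=w(c)$. Two cases remain.

- If $k\ge3$, then $(x,c)\in H$ by (8). This contradicts (E3).
- If $k=2$, then $(x,c)\in S$, so $b\in\Phi(c,r)$. Row $a=c$ is open, and the first link was deleted, so column $b$ is open too. Then $(b,b)$ is a sixth held-out entry in the square, contradicting (E2).

Therefore, w.h.p., every true link survives. $\blacksquare$
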